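# The Minimax Gain from Sharing a Small Fraction of Local Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local clustering models allow curves to agree exactly in some wavelet coefficients and differ in others, so that each curve can borrow strength from the rest. We determine how much can be borrowed in the worst case, under Gaussian noise of known variance. Suppose that $N$ curves have $d$ coefficients each and that every two agree in at least a fraction $\rho$ of them. If $\rho\to0$ and $\rho d/\log(N/\rho)\to\infty$, then, uniformly in $N\ge2$, the relative reduction in minimax quadratic risk is asymptotic to
$$\frac{3}{2\pi^2}\,\frac{N-1}{N+1}\,\rho^2\log\min\{N/\rho,\ \rho^{-4}\}.$$
To first order, the gain stops growing at about $\rho^{-3}$ curves. We also treat Sobolev curves of smoothness $s$ whose similarity is at least $\rho$ at every truncation level. In the small noise limit, with $\rho$ small and $N$ subexponential in the effective dimension, the relative improvement on Pinsker's bound is of exact order $\{\rho^2\log(1/\rho)\}^{1+1/s}$.

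**Keywords:** local clustering, wavelets, least favorable prior, Fisher information, Pinsker's bound.

## 1 Introduction

A main reason for analyzing many curves together is that each may say something about the others. When the curves fall into a few groups of identical signals, as in the model of Ray and Mallick (2006), the benefit is large. All the coefficients of a curve help to identify its group, and averaging within the group then removes most of the noise. Identical signals are often implausible, however, and this has led to models in which curves agree only in part, such as that of Petrone, Guindani, and Gelfand (2009).

Suarez and Ghosal (2016) gave each wavelet coefficient its own Dirichlet process prior and measured the similarity of two curves by the fraction of coefficients that match exactly. One of their motivations was shared learning across curves. For a fixed number of curves and vanishing noise, they proved that the posterior is consistent in norm and recovers the ties at each fixed coefficient. Norm consistency also holds for one curve analyzed alone, and Lian (2011) gave rates in that case. These results therefore leave open how much accuracy the matches can add.

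Existing lower bounds for multitask estimation address other forms of similarity. Blanchard, Fermanian, and Marienwald (2024) considered mean vectors that are close in norm. Li and Li (2026) obtained minimax rates, up to constants, in terms of the number of coefficients that depart from a shared value. When matches are infrequent, their whole effect lies inside such constants.

The closest earlier work concerns two scalar problems, which correspond to the extreme values of the number of curves. With two curves, a match is a zero in their difference. This leads to the problem of Mallows (1978) on minimal Fisher information and to that of Bickel (1983) on doing well at a point; Johnstone (1994) analyzed the limit in which nearly all coordinates vanish. With unlimited curves, one may idealize the values at a coefficient as a sample from a known discrete law. Barletta and Dytso (2026) bounded the Fisher information of the resulting Gaussian mixture from below in terms of the entropy, collision structure and support size of that law. Related approximation bounds are due to Ma, Wu, and Yang (2024). We claim no priority for either scalar problem. Our subject is the $N$-dimensional problem between them, in which the shared values must be learned from the curves themselves.

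We find the minimax gain at small similarity, with its exact constant, uniformly in the number of curves, provided each pair is required to have more than logarithmically many matches. The lower bound on the risk comes from a prior that rounds an attracting particle system to randomly shifted lattices. An explicit estimator attains it. We then show that, over Sobolev balls and with subexponentially many curves, no fixed similarity below one improves the minimax rate, and we find the order of the improvement in the constant at small similarity.

## 2 The Model

We use the sequence model of Suarez and Ghosal (2016). The detrended signals $f_1,\dots,f_N$, with $N\ge2$, have wavelet coefficients $\beta^{(i)}_{jk}$ for $j\ge0$ and $0\le k<2^j$. After averaging $r$ replications, the data are
$$b^{(i)}_{jk}\overset{\text{ind}}{\sim}N\big(\beta^{(i)}_{jk},\sigma_r^2\big),\qquad \sigma_r^2=\sigma^2/r,\tag{1}$$
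with $\sigma$ known. The finite model keeps the $d=2^m-1$ coefficients with $j<m$. The similarity index is
$$S_m(i,i')=\frac1{2^m-1}\sum_{j<m}\sum_k \mathbb 1\big(\beta^{(i)}_{jk}=\beta^{(i')}_{jk}\big).$$

In the finite model, let $\Theta(\rho)$ be the set of arrays with $S_m(i,i')\ge\rho$ for all $i\ne i'$. Let $\bar\Theta(\rho)$ be the larger set on which the average of $S_m(i,i')$ over distinct pairs is at least $\rho$. For either set, put
$$R(\Theta)=\frac{1}{Nd\sigma_r^2}\inf_{\hat\beta}\sup_{\beta\in\Theta}E_\beta\|\hat\beta-\beta\|^2 .$$
Without a constraint this quantity equals one, so $1-R(\Theta)$ is the gain from sharing. It will be described by
$$\gamma=\frac{N+1}{3(N-1)},\qquad L=\tfrac12\log\min\{N/\rho,\rho^{-4}\},\qquad \Delta=\frac{\rho^2L}{\pi^2\gamma}.\tag{2}$$
For every $N$ we have $1/3<\gamma\le1$ and $\frac12\log(1/\rho)\le L\le2\log(1/\rho)$.

Most of the work concerns a single coefficient in noise units, that is, $Y\sim N(\theta,I_N)$ with $\theta\in\mathbb R^N$. Let $\operatorname{tie}(\theta)$ be the fraction of pairs $i<l$ with $\theta_i=\theta_l$. For an odd function $\psi$, define the vector field
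$$V^\psi_i(y)=\frac1{N-1}\sum_{l\ne i}\psi(y_i-y_l),\qquad i=1,\dots,N.$$
We write $\phi_t$ for the $N(0,t^2)$ density. The letter $C$ denotes absolute constants, and subscripts indicate any further dependence.

## 3 Prior Distributions

An unfavorable prior should produce many ties while keeping the marginal density of $Y$ nearly flat. Fix $\eta\in(0,1)$ and set
$$T=(1+\eta)\sqrt L,\qquad h=\frac{2\pi}T,\qquad a=\frac{(1+\eta)^2\rho T}{\pi\gamma},\qquad \varsigma=\eta^{-1/2}.\tag{3}$$
We generate $\theta$ in three steps.

1. Draw $X\in\mathbb R^N$ from the density $q\propto e^{-\Psi}$, where
$$\Psi(x)=\frac a{N-1}\sum_{i<l}|x_i-x_l|+a^2\Big|\sum_ix_i\Big|.$$
2. Independently of $X$ and of one another, draw $\zeta$ uniformly on $[0,T]$, $\xi_1,\dots,\xi_N$ uniformly on $[0,1]$, and phases $U_n$, $n\in\mathbb Z$, uniformly on $[0,h]$. Assign $i$ to the block $n_i=\lfloor(X_i+\xi_i-\zeta)/T\rfloor$.
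3. Given these variables, draw the $\theta_i$ independently, with $\theta_i$ taking the value $z\in U_{n_i}+h\mathbb Z$ with probability proportional to $\phi_\varsigma(z-X_i)$.

Apart from the term that confines its center, $q$ is the squared ground state found by McGuire (1964) for particles with an attractive point interaction. Squared ground states appear as nearly least favorable priors in Bickel (1981), and lattice priors go back to Mallows (1978). The independent phases are what make this construction sensitive to $N$: to exploit a lattice, an estimator must learn its phase from the observations in one block.

**Proposition 1.** *For each $\eta\in(0,1)$ there is $\rho_\eta>0$ such that, for all $0<\rho<\rho_\eta$ and $N\ge2$, this exchangeable prior satisfies:*

1. $P(\theta_1=\theta_2)\ge(1+\eta)\rho$;
2. $E\{\theta_1-E(\theta_1\mid Y)\}^2\ge1-(1+\eta)^7\Delta$;
3. $E\theta_1^4\le(N/\rho)^9$.

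Proofs not given in the text are in Appendix A.

## 4 The Similarity Index and Shrinkage

We next construct an estimator whose risk bound decreases linearly in $\operatorname{tie}(\theta)$. For this construction, replace (3) by
$$T=\sqrt{(1-\eta)L},\qquad c=\frac{\rho T}{\pi\gamma},\qquad\alpha=\eta/3,\tag{4}$$
and let
$$g(y)=\frac1\pi\int_{-T}^T\Big(1-\frac{|\omega|}T\Big)e^{\omega^2}\,\frac{\sin\omega y}{\omega}\,d\omega .$$
The derivative $g'$ is a deconvolved Fejér kernel. Deconvolution kernels were studied by Stefanski and Carroll (1990), and Jin (2008) used the same Fourier device to count zero means.

For a three-element set $G\subset\{1,\dots,N\}$, let $P_G$ be the orthogonal projection onto the vectors that are supported on $G$ and sum to zero. Put
$$M_G(y)=1+\|P_Gy\|^2,\qquad W(y)=\binom{N-1}2^{-1}\sum_GM_G(y)^{\alpha-1}P_Gy,$$
with $W=0$ when $N=2$. The estimator is
$$\delta(y)=y-cV^g(y)-c\eta V^{\arctan}(y)-\rho^\eta W(y).\tag{5}$$

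The first correction produces the gain. Its oscillations are costly when pairs or triples of means are close together, and the other two corrections recover those costs. The triple term is almost free because the relative positions of three points form a plane, where a weak potential has a very small binding energy (Simon, 1976). We use only an elementary form of that idea.

**Proposition 2.** *For each $\eta\in(0,1)$ there is $\rho_\eta>0$ such that, for all $0<\rho<\rho_\eta$, $N\ge2$ and $\theta\in\mathbb R^N$,*
$$\frac1NE_\theta\|\delta(Y)-\theta\|^2\le1-(1-\eta)\Delta\Big\{\frac{2\operatorname{tie}(\theta)}\rho-1-47\eta\Big\}.$$

## 5 Minimax Results

Our priors satisfy the similarity constraints only with high probability. The following version of a standard conditioning argument accounts for this.

**Lemma 1.** *Let $\beta$ have a prior with $E\|\beta\|^4<\infty$, let $D$ denote the data, and let $\Theta$ be a nonempty measurable set. Then*
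$$\inf_{\hat\beta}\sup_{\beta\in\Theta}E_\beta\|\hat\beta-\beta\|^2\ge E\|\beta-E(\beta\mid D)\|^2-5\{P(\beta\notin\Theta)\,E\|\beta\|^4\}^{1/2}.$$

**Theorem 1.** *In the finite model, let $\rho\to0$, and let $N\ge2$ and $d=2^m-1$ vary in any way such that $\rho d/\log(N/\rho)\to\infty$. Then, for both $\Theta=\Theta(\rho)$ and $\Theta=\bar\Theta(\rho)$,*
$$1-R(\Theta)=\{1+o(1)\}\,\frac{3}{2\pi^2}\,\frac{N-1}{N+1}\,\rho^2\log\min\{N/\rho,\rho^{-4}\}.$$

*Proof.* Rescale so that $\sigma_r=1$, and fix $\eta<1/47$. Apply (5) separately at each $(j,k)$. The average of $\operatorname{tie}(\beta_{jk})$ over coefficients equals the average of $S_m$ over pairs. Proposition 2 therefore gives
$$R(\bar\Theta(\rho))\le1-(1-\eta)(1-47\eta)\Delta .$$

For the converse, draw the $d$ vectors $\beta_{jk}$ independently from the prior of Section 3. Each $dS_m(i,i')$ is binomial with success probability at least $(1+\eta)\rho$. Chernoff's bound gives $P(\beta\notin\Theta(\rho))\le N^2e^{-\eta^2\rho d/4}$. Also, $E\|\beta\|^4\le(Nd)^2(N/\rho)^9$. By Proposition 1 and Lemma 1,
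$$R(\Theta(\rho))\ge1-(1+\eta)^7\Delta-5N(N/\rho)^{9/2}e^{-\eta^2\rho d/8}.$$
The last term is $o(\rho^2)$ by the assumption on $d$. Since $\Theta(\rho)\subset\bar\Theta(\rho)$ and $\eta$ is arbitrary, the result follows. □

If $N=\rho^{-t+o(1)}$ for some $t>0$, the gain is asymptotic to
$$\frac{3}{2\pi^2}\min(1+t,4)\,\rho^2\log(1/\rho).$$
There is thus a transition at $t=3$. The largest possible gain is asymptotically twelve times that for two curves. Letting $\rho\to0$ with $N$ fixed, and only then letting $N\to\infty$, yields a quarter of the largest constant.

We now turn to the infinite model, in which Suarez and Ghosal (2016) proved consistency. Fix $s,B>0$. Let $\mathcal F_N(\rho)$ consist of all $\boldsymbol f=(f_1,\dots,f_N)$ such that
$$\sum_j2^{2js}\|\beta^{(i)}_{j\cdot}\|^2\le B^2\ \text{ for all } i,\qquad S_m(i,i')\ge\rho\ \text{ for all } m\ge1,\ i\ne i'.$$
Imposing the similarity at every $m$ prevents the matches from being confined to negligible fine scales. Define
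$$R_r(N,\rho)=\inf_{\hat{\boldsymbol f}}\sup_{\boldsymbol f\in\mathcal F_N(\rho)}\frac1N\sum_{i=1}^NE\|\hat f_i-f_i\|_2^2 .$$
Let $R_r^0$ be the minimax risk for a single curve in the same Sobolev ball. It is of order $r^{-2s/(2s+1)}$, and its exact asymptotics were found by Pinsker (1980).

**Theorem 2.** *Let $r\to\infty$, with $N=N_r\ge2$ and $\log N=o(r^{1/(2s+1)})$.*

1. *For every fixed $\rho\in(0,1)$, $\liminf_r R_r(N,\rho)/R_r^0\ge1-\rho$.*
2. *There are positive constants $c_s,C_s,\rho_s$, depending only on $s$, such that for every fixed $\rho\in(0,\rho_s)$, all limit points of $1-R_r(N,\rho)/R_r^0$ lie between*
$$c_s\{\rho^2\log(1/\rho)\}^{1+1/s}\quad\text{and}\quad C_s\{\rho^2\log(1/\rho)\}^{1+1/s}.$$

Part 1 is a simple variant of Pinsker's argument. Part 2 shows that, at small $\rho$, the true gain is far below what part 1 would allow. By Jensen's inequality, the posterior expected squared distance to the truth is at least the squared error of the posterior mean. The lower bounds on risk therefore limit any mean square refinement of the consistency theorem of Suarez and Ghosal (2016), under their prior or any other.

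## 6 Discussion

Local and global clustering can have the same average similarity and very different consequences for estimation. If the curves form $K$ large groups of equal size, identical within groups, their average similarity is about $1/K$. This model lies in a union of at most $K^N$ subspaces of dimension at most $Kd$. Its normalized risk is therefore $O(K/N+(\log K)/d)$ by standard model selection bounds (Birgé and Massart, 2001), and this tends to zero as $N$ and $d$ grow. By Theorem 1, the similarity alone guarantees a gain of only order $(\log K)/K^2$ for large $K$.

The transition at $\rho^{-3}$ has an informal explanation. A lattice of spacing $2\pi/T$ leaves a ripple of relative size about $e^{-T^2/2}$ in the density of the data. With known phase, the ripple adds about $e^{-T^2}$ to the Fisher information. Only about $N\rho$ observations, up to logarithms, are available for learning that phase, so the usable contribution is $e^{-T^2}\min(1,N\rho e^{-T^2})$. Equating this with $\rho^2$ gives $T^2=L$.

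These are worst case results, and much larger gains are possible when the shared values are few and well separated. The estimator (5) uses $\rho$ and $\sigma$, and we do not assert that the Dirichlet process posterior attains the bounds. We have not determined the exact risk at moderate $\rho$ or the sharp constants in Theorem 2.

## Appendix A: Proofs

In the proofs of the propositions, $\eta$ is fixed and $\rho\to0$. All $o(\cdot)$ terms are uniform in $N$.

For a spacing $h=2\pi/T$, Poisson summation gives
$$\vartheta_t(z):=h\sum_{n\in\mathbb Z}\phi_t(z-nh)=1+2\sum_{n\ge1}e^{-n^2T^2t^2/2}\cos(nTz).$$
Consequently, if $t\ge v$ and $\varepsilon=e^{-T^2v^2/2}\le1/2$, then
$$|\vartheta_t-1|\le4\varepsilon,\qquad|\vartheta_t'|\le8T\varepsilon.\tag{6}$$

### Proof of Proposition 1

The parameters are those of (3). Put
$$v^2=\frac{\varsigma^2}{1+\varsigma^2}=\frac1{1+\eta},\qquad\varepsilon=e^{-T^2v^2/2}=e^{-(1+\eta)L/2}.$$
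We have $T\to\infty$, $a\to0$ and $\varepsilon\to0$. We may assume that $T>1$ and $\rho\le a\le1$.

*The latent density.* Almost everywhere,
$$-\partial_1\log q(x)=aV_1^{\operatorname{sgn}}(x)+a^2\operatorname{sgn}\Big(\sum_ix_i\Big).$$
The rank of $X_1$ is uniform on $\{1,\dots,N\}$, so $E\,V_1^{\operatorname{sgn}}(X)^2=\gamma$. Hence
$$[E\{\partial_1\log q(X)\}^2]^{1/2}\le a\sqrt\gamma+a^2.\tag{7}$$

Let $q_{12}$ be the density of $X_1-X_2$. Integrating first in $x_1$ gives
$$2q_{12}(z)=-E\{\operatorname{sgn}(X_1-X_2-z)\,\partial_1\log q(X)\}.$$
By exchangeability, $E\{\operatorname{sgn}(X_1-X_2)V_1^{\operatorname{sgn}}(X)\}=\gamma$ and $E\{\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(\sum_i X_i)\}=0$. Moreover, $\log q$ is $2a$-Lipschitz in $x_1$. It follows that
$$q_{12}(0)=\frac{a\gamma}2,\qquad\frac{a\gamma}2e^{-2a|z|}\le q_{12}(z)\le a.\tag{8}$$

*Part 1.* Given $X_i=x$ and $U_{n_i}=u$, the value $z\in u+h\mathbb Z$ has probability
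$$h\phi_\varsigma(z-x)/\vartheta_\varsigma(x-u).\tag{9}$$
Condition on $X$ and on the block labels, and suppose that $n_1=n_2$. Averaging over the common phase and using (6), the probability that $\theta_1=\theta_2$ is at least
$$(1+4\varepsilon)^{-2}h\int\phi_\varsigma(z-X_1)\phi_\varsigma(z-X_2)\,dz=(1+4\varepsilon)^{-2}h\,\phi_{\sqrt2\varsigma}(X_1-X_2).$$
Averaging over $\zeta$ gives $P(n_1=n_2\mid X)\ge\{1-(|X_1-X_2|+1)/T\}_+$. By (8),
$$P(\theta_1=\theta_2)\ge\frac{ha\gamma}{2(1+4\varepsilon)^2}\int\phi_{\sqrt2\varsigma}(z)e^{-2a|z|}\Big(1-\frac{|z|+1}T\Big)_+dz .$$
The integral tends to one, and $ha\gamma/2=(1+\eta)^2\rho$. This proves part 1.

*Part 2.* Revealing $\zeta$ can only reduce the Bayes risk. We therefore fix $\zeta$ and obtain bounds that do not depend on it. If $p$ is the marginal density of $Y$, the identity of Brown (1971) states that
$$E\{\theta_1-E(\theta_1\mid Y)\}^2=1-E\{\partial_1\log p(Y)\}^2.\tag{10}$$

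Let $\chi_n(x)=P(n_i=n\mid X_i=x)$. These functions are 1-Lipschitz and sum to one. Each is supported on an interval $J_n$ of length $T+1$, and every point belongs to at most two of the $J_n$.

Write $\phi_*=\phi_{\sqrt{1+\varsigma^2}}$. Multiplying (9) by $\phi_1(y-z)$, completing the square and summing over $z$ shows that, given $X$ and $U=(U_n)$, the $Y_i$ are independent with densities $k_U(X_i,\cdot)$, where
$$k_U(x,y)=\phi_*(y-x)\Big\{1+\sum_n\chi_n(x)e(x,y,U_n)\Big\},$$
$$e(x,y,u)=\frac{\vartheta_v\big((1-v^2)x+v^2y-u\big)}{\vartheta_\varsigma(x-u)}-1 .$$

Let $\mathcal D=\partial_x+\partial_y$. By (6), $|e|\le C\varepsilon$ and $|\mathcal De|\le CT\varepsilon$. The function $e$ is invariant under a common shift of its three arguments, so $\mathcal De=-\partial_ue$. It is also $h$-periodic in $u$, so $\mathcal De$ has mean zero over $u\in[0,h]$.

Let $\bar e(x,y)$ be the mean of $e$ over $u$. Since $\mathcal D\phi_*(y-x)=0$ and $\sum_n\chi_n'=0$ almost everywhere,
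$$\mathcal Dk_U(x,y)=\phi_*(y-x)\sum_n\dot e_n(x,y,U_n),\qquad\dot e_n=\chi_n\mathcal De+\chi_n'(e-\bar e).\tag{11}$$
Each $\dot e_n$ has mean zero in $u$ and satisfies $|\dot e_n|\le CT\varepsilon\,\mathbb 1(x\in J_n)$.

For $x,y\in\mathbb R^N$, let $K(x,y)=E_U\prod_ik_U(x_i,y_i)$, so that $p(y)=\int q(x)K(x,y)\,dx$. The function $K$ is bounded and Lipschitz, and $q$ decays exponentially. Integration by parts in $x_1$ gives
$$\partial_1\log p(Y)=E\{\partial_1\log q(X)+\Gamma\mid Y\},\qquad\Gamma=\frac{(\partial_{x_1}+\partial_{y_1})K}{K}(X,Y).\tag{12}$$

Let $\mu$ be the conditional law of $U$ given $X$ and $Y_{-1}=(Y_2,\dots,Y_N)$. By (11),
$$\Gamma=\frac{\int\sum_n\dot e_n(X_1,Y_1,U_n)\,d\mu}{\int\{1+\sum_n\chi_n(X_1)e(X_1,Y_1,U_n)\}\,d\mu}.$$
The denominator is at least $1/2$ for small $\rho$. Let $\mathrm{TV}_n$ be the total variation distance between the law of $U_n$ under $\mu$ and the uniform law. The mean zero property yields
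$$|\Gamma|\le CT\varepsilon\sum_{n:\,X_1\in J_n}\mathrm{TV}_n.\tag{13}$$

To bound $\mathrm{TV}_n$, condition on $X=x$. Let $U'$ equal $U$ with its $n$th entry replaced by zero, and let $I$ denote mutual information. Pinsker's inequality and the independence of the phases give
$$2E\,\mathrm{TV}_n^2\le I(U_n;Y_{-1})\le I(U_n;Y_{-1}\mid U')\le\sum_{l\ge2}E\,\mathrm{KL}\{k_U(x_l,\cdot)\,\|\,k_{U'}(x_l,\cdot)\}.$$
The last step bounds mutual information by the mean divergence from a reference law that does not depend on $U_n$. The two densities in each summand coincide unless $x_l\in J_n$, and their ratio is always $1+O(\varepsilon)$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, we obtain
$$E(\mathrm{TV}_n^2\mid X)\le C\varepsilon^2\,\#\{l\ge2:X_l\in J_n\}.$$

Combining this with $\mathrm{TV}_n\le1$, (13) and (8) gives
$$E\Gamma^2\le CT^2\varepsilon^2\min\{1,\ \varepsilon^2N\,P(|X_1-X_2|\le T+1)\}\le CT^4\min\{\varepsilon^2,\ \varepsilon^4N\rho\}.$$
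If $N\ge\rho^{-3}$, then $\varepsilon^2=\rho^{2+2\eta}$. Otherwise $e^{-2L}=\rho/N$, so that $\varepsilon^4N\rho=\rho^2e^{-2\eta L}\le\rho^{2+\eta}$. In both cases $E\Gamma^2=o(\rho^2)$. Now (7) and (12) imply
$$E\{\partial_1\log p(Y)\}^2\le\{1+o(1)\}a^2\gamma=\{1+o(1)\}(1+\eta)^6\Delta,$$
and part 2 follows from (10).

*Part 3.* Since $\Psi$ is a norm on $\mathbb R^N$, the variable $\Psi(X)$ has the gamma distribution with shape $N$ and scale one. The identity $Nx_1=\sum_l(x_1-x_l)+\sum_lx_l$ gives $a^2|x_1|\le\Psi(x)$. Hence $EX_1^4\le CN^4\rho^{-8}$. Averaging (9) over the phase gives $E(\theta_1-X_1)^4\le C\varsigma^4$. Together these bounds prove part 3 for small $\rho$. □

### Proof of Proposition 2

The parameters are now those of (4), and we may assume $T\ge1$. The field $H(y)=y-\delta(y)$ is bounded and has bounded derivatives. The identity of Stein (1981) gives
$$E\|\delta(Y)-\theta\|^2=N-2E\operatorname{div}H(Y)+E\|H(Y)\|^2.\tag{14}$$

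*The main term.* Define $F$ by the same integral as $g$, with the factor $e^{\omega^2}$ removed. Then $F$ is odd and
$$F'(y)=\frac T\pi\Big\{\frac{\sin(Ty/2)}{Ty/2}\Big\}^2\ge0,\qquad\int F'=2,$$
so $|F|\le1$. For $i\ne l$, the difference $Y_i-Y_l$ has variance two, and therefore $Eg'(Y_i-Y_l)=F'(\theta_i-\theta_l)$. Keeping only the tied pairs,
$$N^{-1}E\operatorname{div}V^g(Y)\ge\operatorname{tie}(\theta)\,T/\pi.\tag{15}$$

Put $z=(N-1)V^F(y)$, with ordered entries $z_{(1)}\le\dots\le z_{(N)}$. By antisymmetry and the Cauchy–Schwarz inequality,
$$\|z\|^2=\sum_{i<l}F(y_i-y_l)(z_i-z_l)\le\sum_i(2i-N-1)z_{(i)}\le\|z\|\Big\{\frac{N(N^2-1)}3\Big\}^{1/2}.$$
This is the classical bound on tournament scores (Kendall and Babington Smith, 1940). It shows that
$$N^{-1}\|V^F(y)\|^2\le\gamma.\tag{16}$$

*The oscillating term.* Let $w=g-F$, $\bar w=w*\phi_1$ and $\kappa(y)=(1+y^2)^{-1}$. The functions $w$ and $\bar w$ are sine transforms over $[0,T]$ of, respectively,
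$$\frac2\pi\Big(1-\frac\omega T\Big)\frac{e^{\omega^2}-1}\omega\qquad\text{and}\qquad\frac2\pi\Big(1-\frac\omega T\Big)\frac{e^{\omega^2/2}-e^{-\omega^2/2}}\omega .$$
Both expressions are smooth and vanish at the endpoints. Together with their first two derivatives, they are bounded by $CT^2e^{T^2}$ and $CT^2e^{T^2/2}$, respectively. Integrating by parts twice when $|y|\ge1$ gives
$$|w(y)|\le CT^3e^{T^2}\kappa(y),\qquad|\bar w(y)|\le CT^3e^{T^2/2}\kappa(y).$$

Let $A_2$ be the average of $\kappa(\theta_i-\theta_l)$ over distinct pairs. Let $A_3$ be the average of $1/M_G(\theta)$ over triples. All averages over triples are taken to be zero when $N=2$. For distinct $i,l,l'$, conditioning on $Y_i$ gives
$$E\,w(Y_i-Y_l)w(Y_i-Y_{l'})=E\,\bar w(Y_i-\theta_l)\bar w(Y_i-\theta_{l'}).$$
We also have the elementary bounds
$$\kappa(x+t)\le2(1+t^2)\kappa(x),\qquad\kappa(\theta_i-\theta_l)\kappa(\theta_i-\theta_{l'})\le1/M_{\{i,l,l'\}}(\theta).$$
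Expanding each squared coordinate of $V^w$ into diagonal and off-diagonal terms now yields
$$N^{-1}E\|V^w(Y)\|^2\le CT^6\big(e^{2T^2}A_2/N+e^{T^2}A_3\big).\tag{17}$$

*The compensating terms.* Since $\arctan'=\kappa$, Jensen's inequality gives
$$N^{-1}E\operatorname{div}V^{\arctan}(Y)\ge A_2/3,\qquad\text{while}\qquad N^{-1}\|V^{\arctan}\|^2\le\pi^2/4.\tag{18}$$
The projection $P_G$ has rank two, so
$$\operatorname{div}(M_G^{\alpha-1}P_Gy)=2M_G^{\alpha-1}-2(1-\alpha)M_G^{\alpha-2}(M_G-1)\ge2\alpha M_G^{\alpha-1}.$$
Each coordinate of $W$ is an average over the triples containing its index. Applying Jensen's inequality to the squares of these coordinates, and writing $\operatorname{av}_G$ for the average over all triples, we obtain
$$N^{-1}\operatorname{div}W\ge\frac{2\alpha}3\operatorname{av}_GM_G^{\alpha-1},\qquad N^{-1}\|W\|^2\le\frac13\operatorname{av}_GM_G^{2\alpha-1}.\tag{19}$$
Furthermore,
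$$EM_G(Y)^{\alpha-1}\ge\frac1{EM_G(Y)}=\frac1{M_G(\theta)+2}\ge\frac1{3M_G(\theta)}.\tag{20}$$

*Combining the bounds.* We have
$$\|H\|^2\le(1+\eta)c^2\|V^F\|^2+\frac6\eta\big(c^2\|V^w\|^2+c^2\eta^2\|V^{\arctan}\|^2+\rho^{2\eta}\|W\|^2\big).$$
Insert (15)–(19) into (14), apply (20) to half of the contribution from $\operatorname{div}W$, and use $3\pi^2/2\le45\gamma$. The result is
$$N^{-1}E\|\delta(Y)-\theta\|^2\le1-\frac{2cT}\pi\operatorname{tie}(\theta)+(1+46\eta)c^2\gamma+\mathcal E_1+\mathcal E_2+\mathcal E_3,$$
where
$$\mathcal E_1=cA_2\big(C_\eta cT^6e^{2T^2}/N-2\eta/3\big),\qquad\mathcal E_2=A_3\big(C_\eta c^2T^6e^{T^2}-2\alpha\rho^\eta/9\big),$$
$$\mathcal E_3=\operatorname{av}_GE\Big\{\frac2\eta\rho^{2\eta}M_G(Y)^{2\alpha-1}-\frac{2\alpha}3\rho^\eta M_G(Y)^{\alpha-1}\Big\}.$$

By (2) and (4),
$$c\le\rho T,\qquad e^{2T^2}\le N\rho^{\eta-1},\qquad e^{T^2}\le\rho^{2\eta-2}.$$
Since $T^8\rho^\eta\to0$, both $\mathcal E_1$ and $\mathcal E_2$ are nonpositive for small $\rho$, uniformly in $N$ and $\theta$.

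The integrand in $\mathcal E_3$ is positive only if $M_G^\alpha>\alpha\eta/(3\rho^\eta)$. Because $\alpha<1/2$, it is then at most
$$\frac2\eta\rho^{2\eta}\Big(\frac{3\rho^\eta}{\alpha\eta}\Big)^{(1-2\alpha)/\alpha}=C_\eta\rho^{\eta/\alpha}=C_\eta\rho^3 .$$
Hence $\mathcal E_3\le\eta c^2\gamma$ for small $\rho$. The identities $c^2\gamma=c\rho T/\pi=(1-\eta)\Delta$ complete the proof. □

### Proof of Lemma 1

Let $\mathcal A=\{\beta\in\Theta\}$ and $p=P(\mathcal A\mid D)$. Let $m_1$ and $m_0$ be the conditional means of $\beta$ given $D$ on $\mathcal A$ and on $\mathcal A^c$, set to zero where undefined. The Bayes risk equals
$$E\{\|\beta-m_1\|^2\mathbb 1_{\mathcal A}\}+E\{\|\beta-m_0\|^2\mathbb 1_{\mathcal A^c}\}+E\{p(1-p)\|m_1-m_0\|^2\}.$$
The first term is at most the minimax risk, because $m_1$ minimizes $E\{\|\beta-\hat\beta\|^2\mathbb 1_{\mathcal A}\}$ over estimators. The second is at most $E(\|\beta\|^2\mathbb 1_{\mathcal A^c})$. By Jensen's inequality, the third is at most
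$$2E\{\mathbb 1_{\mathcal A^c}E(\|\beta\|^2\mid D)\}+2E(\|\beta\|^2\mathbb 1_{\mathcal A^c}).$$
The Cauchy–Schwarz inequality gives the claim. □

### Proof of Theorem 2

Divide all coefficients by $\sigma_r$, so that the squared Sobolev radius becomes $Q=B^2/\sigma_r^2$. Following Pinsker (1980), put
$$\lambda_j=\{1-(2^j/n_r)^s\}_+,\qquad\nu_j=\frac{\lambda_j}{1-\lambda_j},\qquad\Lambda=\sum_j2^j\lambda_j,$$
where $n_r$ solves $\sum_j2^{j(2s+1)}\nu_j=Q$. Only levels with $2^j<n_r$ contribute, and $2^{2js}\nu_j\le n_r^{2s}$. These facts, together with the contribution of the level with $n_r/4<2^j\le n_r/2$, show that
$$Q\asymp n_r^{2s+1},\qquad\Lambda\asymp n_r,$$
with constants depending only on $s$. In particular, $\log N=o(n_r)$.

Since $1-\lambda_j\le(2^j/n_r)^s$, the linear rule $\lambda_jb_{jk}^{(i)}$ has risk per curve at most
$$\sum_j2^j\lambda_j^2+n_r^{-2s}Q=\sum_j2^j\{\lambda_j^2+\lambda_j(1-\lambda_j)\}=\Lambda.\tag{21}$$

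*A common framework for the priors.* Choose $j_0=j_0(r)$ with $2^{j_0}=o(n_r)$ and $2^{j_0}/\log(2N)\to\infty$. Call a level active if $2^{j_0}\le2^j<n_r$. Fix $\eta\in(0,1)$ and $A\ge1$, and put $u_j=(1-\eta)\min(\nu_j,A)$.

Both priors below vanish at inactive levels and are independent across $(j,k)$. Under both, each active coefficient is marginally either $N(0,u_j)$ or zero. The squared Sobolev norm of one curve is then a weighted sum of independent $\chi^2_1$ variables. The weights are at most $n_r^{2s}$ and sum to at most $(1-\eta)Q$. The exponential Markov inequality, with parameter $\eta/(4n_r^{2s})$, bounds the probability that some curve leaves the ball by
$$N\exp\{-\eta^2Q/(8n_r^{2s})\}\to0 .$$
Also $E\|\beta\|^4\le3(2Nn_rA)^2$. Thus, whenever the similarity constraints hold with probability tending to one, the error term in Lemma 1 is $o(N\Lambda)$.

At most $2n_rA^{-1/s}$ coefficients of a curve have $\nu_j>A$. Capping their variances at $A$ reduces each $\nu_j/(1+\nu_j)$ by at most $1/A$. Therefore
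$$\sum_{j\text{ active}}2^j\frac{u_j}{1+u_j}\ge(1-\eta)\big(\Lambda-2^{j_0}-2n_rA^{-1-1/s}\big).\tag{22}$$

*Part 1.* At each active level, fix $\lfloor(1-\rho)2^j\rfloor$ positions. Give all curves independent $N(0,u_j)$ coefficients there and zeros elsewhere. The similarity constraints hold surely. The Bayes risk per curve is at least $1-\rho-2^{-j_0}$ times the left side of (22). Apply Lemma 1, let $r\to\infty$, and then let $A\to\infty$ and $\eta\to0$. This gives
$$\liminf_r R_r(N,\rho)/(\sigma_r^2\Lambda)\ge1-\rho.$$
The same argument with one curve and $\rho=0$, combined with (21), is Pinsker's theorem that $R_r^0\sim\sigma_r^2\Lambda$. Part 1 follows.

*Part 2, upper bound on the risk.* Let $m$ be the largest integer with $(2^m/n_r)^s\le\Delta/8$. For fixed $\rho$, this tends to infinity with $r$. Use (5), with $\eta=1/100$, at the levels $j<m$, and use the linear rule elsewhere.

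By Proposition 2 and the constraint on $S_m$, the levels $j<m$ contribute at most $(2^m-1)(1-\Delta/2)$ per curve. At these levels $\lambda_j^2\ge1-\Delta/4$. Comparison with (21) bounds the total risk per curve by
$$\Lambda-(2^m-1)\Delta/4 .$$
Now $2^m>\frac12n_r(\Delta/8)^{1/s}$, $\Lambda\le2n_r$ and $\Delta\ge\rho^2\log(1/\rho)/(2\pi^2)$. This proves the bound involving $c_s$.

*Part 2, lower bound on the risk.* Take
$$A=\{60(1+1/s)\rho^2\log(1/\rho)\}^{-1},$$
which exceeds one for small $\rho$. At an active coefficient write $u=u_j$, and set $h=16\rho\sqrt u$. Draw $\theta_0\sim N(0,u)$ and let $U=\theta_0\bmod h$. Given $U$, draw $\theta_1,\dots,\theta_N$ independently from the conditional law of $\theta_0$. Each $\theta_i$ is exactly $N(0,u)$ marginally.

Put $v^2=u/(1+u)$ and $\tau=2\pi v/h$. Since $1+u\le2A$,
$$\tau^2=\frac{\pi^2}{64\rho^2(1+u)}\ge4(1+1/s)\log(1/\rho),\qquad\text{so}\qquad e^{-\tau^2/2}\le\rho^{2+2/s}.$$
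We use (6) with this spacing. For small $\rho$,
$$P(\theta_1=\theta_2)=E\frac{h\phi_{\sqrt u}(\theta_1)}{\vartheta_{\sqrt u}(\theta_1)}\ge\frac h{4\sqrt{\pi u}}\ge2\rho .$$
The probability that some pair matches in less than a fraction $\rho$ of some active level is therefore at most $N^2\sum_{j\ge j_0}e^{-\rho2^j/4}$, which tends to zero. All pairs match at inactive levels. Thus the constraints on all the $S_m$ hold with probability tending to one.

It remains to bound the Bayes risk. Reveal $U$, after which the other curves carry no information about $\theta_1$. Given $Y_1$ alone, $\theta_1$ is $N(v^2Y_1,v^2)$. Conditioning also on $U$ restricts this law to $U+h\mathbb Z$, so
$$E(\theta_1\mid Y_1,U)=v^2Y_1+v^2\frac{\vartheta_v'}{\vartheta_v}(v^2Y_1-U).$$
By the conditional variance decomposition and (6),
$$E\operatorname{Var}(\theta_1\mid Y_1,U)\ge v^2(1-C\tau^2e^{-\tau^2})\ge v^2(1-C\rho^{2+2/s}).$$
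Sum this over the active coefficients and apply (22) and Lemma 1. Letting $r\to\infty$ and then $\eta\to0$ gives
$$\liminf_r\frac{R_r(N,\rho)}{R_r^0}\ge(1-C\rho^{2+2/s})(1-C_sA^{-1-1/s}).$$
Substituting the value of $A$ proves the remaining bound. □
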